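# On the Local Norms That Can Be Learned from the Data

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Approximate Invariance Inherited from the Windows
3. Oracle Inequality for Oblate Norms
4. Learnable Families and Sample Size Comparisons

## 1 Introduction

Let $X_1,\ldots,X_n$ be independent observations from a density $f$ on $\mathbb R^p$, $p\ge2$, with empirical distribution $F_n$. Write $\lambda$ for Lebesgue measure, $|\cdot|$ for the Euclidean norm and $\beta$ for the volume of its unit ball. We assume only that $f$ lies in the class $\mathcal F$ of Borel densities that vanish off $Q=[0,1]^p$ and are bounded by a known $B\ge3$.

Call $S$ a *window* if it is the closed unit ball of some norm and lies in the Euclidean unit ball. Each window gives a mass-per-volume estimate of $f(z)$,

$$\frac{F_n(z+S)}{\lambda(S)}.\tag{1}$$

With $S$ fixed this is a kernel estimate. With $S$ dilated to hold $k$ observations it is the k-nn estimate [12]. Rodríguez [13] placed both in a single class and proposed changing the norm with $z$. The best norm depends on $f$ (see [5], [14], [16]). We determine the families of norms within which the data can make this choice almost as well as an oracle that knows $f$.

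Let $\operatorname{osc}(f;A)=\sup_{x,x'\in A}|f(x)-f(x')|$. For fixed $S$, the mean square error of (1) is at most $\operatorname{osc}(f;z+S)^2+B/(n\lambda(S))$. We measure the oracle by the corresponding bound

$$r_n(f,\mathcal S;z)=1\wedge\inf_{S\in\mathcal S}\left\{\operatorname{osc}(f;z+S)+(n\lambda(S))^{-1/2}\right\}.\tag{2}$$

A bound on the bias is customary here [8], since an oracle that exploits its exact cancellations is out of reach even on the line [4].

In (2), $\mathcal S$ is a *family*: a nonempty set of windows containing every window obtained from a member by rotation and dilation. Thus (2) is upper semicontinuous in $z$. The oracle's choices at different points need not be related in any way.

Let $\rho_1\ge\cdots\ge\rho_p$ be the semi-axes of the John ellipsoid $\mathcal E$ of $S$, so that $\mathcal E\subset S\subset\sqrt p\,\mathcal E$. Four families will serve as examples.

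**Case I:** (Euclidean balls) Only the bandwidth is chosen.

**Case II:** (Oblate ellipsoids) Here $\rho_1=\cdots=\rho_{p-1}$. Radius, thickness and orientation are all free. We call this family $\mathcal O$.

**Case III:** (Ellipsoids with $j$ long axes) Here $\rho_1=\cdots=\rho_j$ and $\rho_{j+1}=\cdots=\rho_p$.

**Case IV:** (All norms)

Let $\|\cdot\|_q$ be the $L^q$ norm on $Q^+=[-2,3]^p$, and let $\mathcal R_q(\hat f,f)=(\mathrm E\|\hat f-f\|_q^2)^{1/2}$. Consider the requirement that estimators $\hat f_N$ based on $N=\lceil n^\kappa\rceil$ observations satisfy

$$\sup_{f\in\mathcal F}\frac{\mathcal R_\infty(\hat f_N,f)}{\|r_n(f,\mathcal S)\|_\infty}\le n^{o(1)}.\tag{3}$$

The *price* $\kappa(\mathcal S)$ is the infimum of the $\kappa\ge1$ for which (3) can be met. The family is *learnable* if it can be met with $\kappa=1$. We prove that, in every dimension, **a family is learnable if and only if its members are nearly oblate**, meaning that

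$$\sup_{S\in\mathcal S}\ \frac{\rho_1/\rho_{p-1}}{(\rho_1/\rho_p)^{\gamma}}<\infty\quad\text{for every }\gamma>0.\tag{4}$$

Oracle inequalities are known for a local bandwidth [8] and for boxes parallel to fixed axes [7], [10]. A single unknown rotation is studied in [11] and [15], where logarithmic costs appear. The rule of Goldenshluger and Lepski [6] allows rotated kernels. Its bound involves the bias of one kernel averaged over surrounding points, so that kernel must also work away from $z$. The closest result is that of Juditsky, Lepski and Tsybakov [9] on composite functions in white noise. They choose an orientation at each point, but the window proportions are fixed by known smoothness indices and the orientation follows the gradient of a smooth function. We need neither restriction.

In section 2 we show that oblate windows, however irregularly placed, make the local distribution of the values of $f$ almost invariant under certain translations.

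In section 3 we prove the main inequality. An estimate of the form (1) with data-driven windows matches the oblate oracle at every $f\in\mathcal F$. The loss is a power of $\log n$ in $L^q$ for $2<q\le\infty$, and $n^{o(1)}$ in $L^2$. We make no claim of computational efficiency.

In section 4 we prove the converse, for the sup norm, and bound the price of every family from both sides. The bounds agree for every family in $\mathbb R^3$, where Case IV has price exactly $3/2$. They also agree in Case III with $j<p/2$, where the price is $p/(p-j)$. For some families in dimension $p\ge4$ the exact price remains open.

## 2 Approximate Invariance Inherited from the Windows

Until section 4 we write $r_n(f)$ for $r_n(f,\mathcal O;\cdot)$. The letters $c,C$ denote positive constants depending only on $p$ and $B$, unless stated otherwise.

For $0<t\le1$ put

$$G=\{r_n(f)<t\},\qquad v=(\beta nt^2)^{-1}.$$

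Each $y\in G$ has an oblate window $S_y$, with long semi-axes $\sigma_y\le1$ and short semi-axis $w_y$, such that

$$\operatorname{osc}(f;y+S_y)<t,\qquad \sigma_y^{p-1}w_y>v.\tag{5}$$

In particular $v<w_y\le1$. If $|f(y)-f(y')|\ge2t$, then $y+S_y$ and $y'+S_{y'}$ are disjoint.

A *block* consists of $p-1$ orthogonal vectors of equal positive length. A *list* $\mathbf b=(b_1,\ldots,b_m)$ is a concatenation of blocks. Fix $z$ and define

$$Z(\mathbf b)=\sum_{i=1}^m[-b_i,b_i],\qquad Y(\mathbf b)=z+\sum_{i=1}^mU_ib_i,$$

where the $U_i$ are independent and uniform on $[-1,1]$.

**Proposition 2.1 (Approximate invariance)** *There is $c_0=c_0(p)\in(0,1]$ with the following property. Let $\mathbf b$ be a list of length $m$ spanning $\mathbb R^p$, and write $Z=Z(\mathbf b)$, $Y=Y(\mathbf b)$. Let $K\ge1$ and $0<\varepsilon\le1$ satisfy*

$$K^{2p}m^{p^2}\lambda(Z)\le c_0\,\varepsilon^pv.\tag{6}$$

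*Then there is a block $\mathbf a$ with*

$$Z(\mathbf a)\subset KZ,\qquad \lambda(Z+Z(\mathbf a))\ge K\lambda(Z)/\sqrt p,\tag{7}$$

*such that, for all $x,x'\in2KZ$ with $x'-x\in Z(\mathbf a)$ and all real $u$,*

$$\mathrm P[f(Y+x)>u+8t]\le \mathrm P[f(Y+x')>u]+\mathrm P[Y+x\notin G]+\mathrm P[Y+x'\notin G]+\varepsilon.\tag{8}$$

We first record some properties of $Z$ and $Y$. Let $D$ and $\ell$ be the circumradius and inradius of $Z$. For a unit vector $\nu$, let $\ell_\nu$ be the inradius of $Z\cap\nu^\perp$ within $\nu^\perp$, and put

$$d_\nu=\max_{x\in Z}\langle x,\nu\rangle,\qquad e_\nu=\max\{s:s\nu\in Z\}\le d_\nu.$$

**Lemma 2.1**

*i. $\lambda(Z)\ge c\,\ell\,(D/m)^{p-1}$ and $c\,\ell_\nu d_\nu(D/m)^{p-2}\le\lambda(Z)\le Ce_\nu D^{p-1}$.*

*ii. The law of $Y$ is a mixture of uniform laws on translates of one parallelotope of volume at least $m^{-p}\lambda(Z)$.*

*iii. The density $\phi$ of $Y$ satisfies $\int\operatorname{Var}(\phi|_T)\,dT\le m/e_\nu$. Here $\operatorname{Var}$ is total variation and $T$ runs over the lines parallel to $\nu$, indexed by $\nu^\perp$.*

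PROOF. The block with the longest vectors shows that $Z$ contains a centered $(p-1)$-dimensional disc of radius $D/m$. Its convex hull with the inscribed ball gives the first bound. The disc meets $\nu^\perp$ in dimension at least $p-2$. That intersection, the inscribed ball of $Z\cap\nu^\perp$ and a point at height $d_\nu$ give the second bound. The third holds because no chord parallel to $\nu$ is longer than $2e_\nu$.

For (ii), use $\lambda(Z)=2^p\sum|\det(b_{i_1},\ldots,b_{i_p})|$, summed over $i_1<\cdots<i_p$. Take the largest term and condition on the remaining $U_i$.

For (iii), write $e_\nu\nu=\sum\theta_ib_i$ with $|\theta_i|\le1$. Shifting the $U_i$ one at a time gives $\int|\phi(\cdot+se_\nu\nu)-\phi|\le m|s|$. Divide by $|s|e_\nu$ and let $s\to0$. □

PROOF. (of proposition 2.1) Put $R=z+3KZ$, which contains $Y+x$ and $Y+x'$. Put $A=x'-x$. We may assume $A\ne0$.

*Step 1: short windows.* Suppose $\sigma_y\le24KD$ for all $y\in R\cap G$. By (5), (6) and lemma 2.1(i),

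$$w_y\ge v(24KD)^{1-p}\ge K\ell.$$

Take a block of vectors of length $K\ell/\sqrt p$, one of them directed at a point where the inscribed ball touches $\partial Z$. Then $Z(\mathbf a)\subset KZ$. The segment generated by that vector is $K/\sqrt p$ times the longest parallel chord of $Z$, which gives the volume bound in (7). Since $|A|\le K\ell$, we have $|f(y+A)-f(y)|<t$ on $R\cap G$, and (8) follows.

*Step 2: a reference window.* Otherwise choose $y_*\in R\cap G$ with $\sigma_{y_*}>24KD$ and $\sigma_{y_*}>\frac12\sup_{R\cap G}\sigma_y$. Let $\nu$ be the direction of its short axis. Build the block as in step 1, but inside $\nu^\perp$ and with $\ell_\nu$ in place of $\ell$. Then (7) holds, $A\perp\nu$ and $|A|\le K\ell_\nu$.

Call $y\in R\cap G$ *neutral* if $|f(y)-f(y_*)|<2t$. If $y$ is not neutral, then $y+S_y/4$ misses the hyperplane $y_*+\nu^\perp$. Indeed, a common point would be within $\sigma_y/4+6KD<\sigma_{y_*}$ of $y_*$, and so would lie in both windows. The width of $R$ along $\nu$ is $d=6Kd_\nu$. Hence

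$$S_y\subset\{\xi:|\langle\xi,\nu\rangle|\le4d\}\quad\text{if $y$ is not neutral.}\tag{9}$$

Define

$$\Lambda=200Km/\varepsilon,\qquad \eta=7Ke_\nu,\qquad \Sigma=C_1\Lambda Km^{p-2}D.$$

Lemma 2.1(i) gives $\ell_\nu d_\nu\le Cm^{p-2}e_\nu D$ and $\ell_\nu d_\nu D^{p-2}\le Cm^{p-2}\lambda(Z)$. Taking $C_1$ large, and then $c_0$ small in (6), we obtain

$$\Sigma\ge\max\left\{8d,\ 2\Lambda(|A|+\eta),\ \frac{8\Lambda d|A|}{\eta}\right\},\qquad \frac v{\Sigma^{p-2}}\ge4\Lambda^2|A|(d+\eta).\tag{10}$$

*Step 3: nearly parallel segments.* Fix a line $T$ parallel to $\nu$. A point of $R\cap G$ is *high* if it lies on $T$ and $f>u+8t$ there. It is *low* if it lies on $T+A$ and $f\le u$ there. Suppose both kinds occur.

In the plane of these two lines, use coordinates $(\alpha,s)\mapsto y_T+\alpha A+s\eta\nu$ with $y_T\in T$. Since $R-R=6KZ$ and $A\in KZ$, the $s$-coordinates of all high and low points are within 1 of each other. Choose $y_T$ so that they lie in $[-1,1]$.

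We claim that each high or low point $y$ is the midpoint of a segment in $y+S_y$ whose ends satisfy $\max(|\Delta\alpha|,|\Delta s|)=\Lambda$. If $y$ is not neutral, we claim that its slope can be taken at most $1/\Lambda$ in absolute value.

The plane cuts $y+S_y$ in an ellipse with major semi-axis $\sigma_y$ and area at least $\pi\sigma_yw_y$.

Suppose $\sigma_y\le\Sigma$, so that $\sigma_yw_y\ge v/\Sigma^{p-2}$. By (10) the area exceeds $4\Lambda^2|A|\eta$, which gives the segment. Under (9), the central chord parallel to $A$ has half-length at least $\sigma_yw_y/(4d)\ge\Lambda|A|$, and its slope is zero.

Suppose $\sigma_y>\Sigma$. By (10) the major axis is long enough. Under (9), its half rises by at most $4d\le\sigma_y/2$ along $\nu$, and so advances by at least $\sigma_y/2$ along $A$. Its slope is at most $8d|A|/(\eta\sigma_y)\le1/\Lambda$. This proves the claim.

Some high or low point $y_0$ has $|f(y_0)-f(y_*)|\ge4t$. It is not neutral, and its segment is disjoint from that of every neutral point. The middle half of a neutral segment must therefore have $|\Delta s|\le2$ at its ends, since otherwise the two segments would cross.

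Consequently every high or low point $y$ lies on the graph of an affine function

$$l_y:[-\Lambda/4,\Lambda/4]\to[-3,3],$$

and this graph is contained in $y+S_y/2$. Since $w_y>v$, a high graph and a low graph are at Euclidean distance at least $v/2$.

*Step 4: transport between the lines.* Order the functions $l_y$ by their values at 0. By the distance bound they form finitely many runs, alternately high and low. On the whole interval, every function of one run lies below every function of the next, with a uniform gap.

Choose values inside this gap at $\alpha=\pm\Lambda/4$ and interpolate. This gives an affine *divider* strictly between each pair of consecutive runs. The dividers are ordered and bounded by 3, so their slopes are at most $12/\Lambda$.

Let $\Phi:\mathbb R\to\mathbb R$ send the value of each divider at $\alpha=0$ to its value at $\alpha=1$. Extend it linearly between dividers and by translation outside them. The difference of two consecutive dividers is a positive affine function on $[-\Lambda/4,\Lambda/4]$. Therefore

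$$|\Phi'-1|\le4/\Lambda,\qquad|\Phi(s)-s|\le12/\Lambda,\tag{11}$$

and $\Phi$ never sends a high point to a low point. If one of the two kinds is absent, the identity has these properties.

*Step 5: integration.* Let $\phi_T(s)$ be the density of $Y+x$ at $(0,s)$. It equals the density of $Y+x'$ at $(1,s)$. Let $H$ be the set of coordinates of high points. By (11),

$$\int_H\phi_T-\int_{\Phi(H)}\phi_T\le\int|\phi_T-(\phi_T\circ\Phi)\Phi'|\le\frac{24}\Lambda\operatorname{Var}\phi_T+\frac8\Lambda\int\phi_T.$$

Enlarge $\Phi(H)$ to the set of all $s$ for which $(1,s)$ is not low. The resulting inequality no longer involves $\Phi$. Multiply it by $\eta$ and integrate over $T$. By lemma 2.1(iii) the total error is at most $(168Km+8)/\Lambda\le\varepsilon$. This gives (8). □

## 3 Oracle Inequality for Oblate Norms

We first describe the estimator. Fix $2\le q\le\infty$ and write $L=\log n$.

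### The Pilot Density

Let $\mathcal C$ be the class of closed parallelotopes and ellipsoids, which has finite VC dimension. The relative deviation inequalities of Vapnik and Chervonenkis ([1], theorem 5.1) give $C_2\ge1$ such that,  for every $f\in\mathcal F$, with probability at least $1-1/n$,

$$\left|F_n(P)-\int_Pf\right|\le C_2\left\{\sqrt{\lambda(P)L/n}+L/n\right\}\quad\text{for all }P\in\mathcal C.\tag{12}$$

Call $g\in\mathcal F$ *compatible* if it satisfies (12) with $2C_2$ in place of $C_2$. This can be checked on countably many $P$.

By separability of $L^1\times\mathbb R$, fix a sequence in $\mathcal F$ that contains, for each $f\in\mathcal F$, some $g$ with

$$\int|f-g|\le1/n,\qquad\|r_n(g)\|_q\le2\|r_n(f)\|_q.$$

Let $\hat g$ be its first compatible member for which $\|r_n(g)\|_q$ is at most twice the infimum over compatible members. If none is compatible, take the first member. Choosing the simplest function that passes all local checks is a known principle; see [3].

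### The Learned Norms

Fix a dense sequence of oblate windows that includes the unit ball. Let $\hat S_z$ be its first member with

$$\operatorname{osc}(\hat g;z+S)+(n\lambda(S))^{-1/2}\le(B+1)\,r_n(\hat g)(z).$$

Such a member exists for large $n$. Our estimator is

$$f_n(z)=B\wedge\frac{F_n(z+\hat S_z)}{\lambda(\hat S_z)}.\tag{13}$$

**Theorem 3.1 (Oracle inequality for (13))** *Let $p\ge2$ and $2\le q\le\infty$. There are $C$ and $n_0$, depending only on $p,q,B$, such that for all $n\ge n_0$ and $f\in\mathcal F$,*

$$\mathcal R_q(f_n,f)\le\Lambda_q(n)\,\|r_n(f,\mathcal O)\|_q,\tag{14}$$

*where $\Lambda_q(n)=(\log n)^C$ for $q>2$, and $\Lambda_2(n)=\exp(C\sqrt{\log n\,\log\log n})$.*

The following consequence allows both the direction and the degree of anisotropy to vary without any regularity.

**Corollary 3.1** *Let $f\in\mathcal F$ and $H,s>0$. Suppose that each $z$ has a unit vector $\nu$ and exponents $0<s_1\le s_2$, all depending on $z$, with $1/s_1+(p-1)/s_2\le p/s$ and*

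$$|f(x)-f(z)|\le H\left(|\langle x-z,\nu\rangle|^{s_1}+|x-z|^{s_2}\right)\quad\text{for }|x-z|\le1.$$

*Then (13) with $q=\infty$ satisfies $\mathcal R_\infty(f_n,f)\le(H+1)(\log n)^Cn^{-s/(2s+p)}$ for $n\ge n_0$.*

PROOF. In (2), use short semi-axis $t^{1/s_1}$ along $\nu$ and long semi-axes $t^{1/s_2}$, where $t=n^{-s/(2s+p)}$. □

A composition with outer Hölder exponent $\gamma\le1$ and inner exponent $1<\alpha\le2$ has $s_1=\gamma$ and $s_2=\gamma\alpha$. For such densities in $\mathcal F$ we recover the rate exponent of [9] without knowing $\gamma$ or $\alpha$.

PROOF. (of theorem 3.1) We reduce the theorem to a deterministic statement. Let $f,g\in\mathcal F$, and put $h=f-g$ and $r=r_n(f)\vee r_n(g)$. We shall show that

$$\left|\int_Ph\right|\le C\sqrt{\lambda(P)L/n}\quad\text{for every parallelotope }P\tag{15}$$

implies

$$\|h\|_q\le\Lambda_q(n)\|r\|_q.\tag{16}$$

On the event (12), a compatible member exists and $\|r_n(\hat g)\|_q\le4\|r_n(f)\|_q$. The pair $f,\hat g$ satisfies (15); when $\lambda(P)<L/n$, use $|h|\le B$. Compatibility on $z+\hat S_z$ also gives $|f_n-\hat g|\le CL\,r_n(\hat g)$.

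The complement of (12) adds at most $C/n$ to the squared risk, while $\|r_n(f)\|_q\ge cn^{-1/2}$. Thus (16) implies (14), after enlarging $C$.

Two estimates lead to (16). A *plate* is a set

$$\{x:|x|\le\varrho,\ |\langle x,\nu\rangle|\le\delta\},$$

where $\nu$ is a unit vector and $\delta,\varrho$ are powers of 2 with $n^{-2}\le\delta\le\varrho\le2n^{5p}$. Let $\mathcal M\psi(z)$ be the supremum of the averages of $|\psi|$ over plates centered at $z$. The first estimate is

$$\int(\mathcal M\psi)^2\le CL^3\int\psi^2.\tag{17}$$

Put $E_t=\{r\ge t\}$ and $h_\tau=|h|\,I(|h|>\tau)$. The second estimate says that, for $0<t\le1$, $\tau\ge t$, $0<\varepsilon\le1$ and $z\notin E_t$,

$$|h(z)|\le\Lambda_0\left\{\varepsilon^{-p/2}t+\varepsilon\tau+\tau\,\mathcal MI_{E_t}(z)+\mathcal Mh_\tau(z)\right\},\qquad\Lambda_0=L^C.\tag{18}$$

PROOF. (of equation (17)) This is Córdoba's $L^2$ argument [2], applied to plates. Fix $\delta$ and $\varrho$, and scale so that $\varrho=1$. Choose a normal $\nu(x)$ measurably, and let $\mathcal A$ be the operator that averages over the plate $P_x$ centered at $x$.

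The kernel of $\mathcal A\mathcal A^*$ is symmetric and at most $C\lambda(P_x\cap P_y)/\delta^2$. If the normal lines make an angle $\theta$, this is at most $C/(\theta+\delta)$. If the plates meet, then $|x-y|\le2$ and $|\langle x-y,\nu(x)\rangle|\le\theta+2\delta$. So the kernel is at most

$$\frac{C\,I(|x-y|\le2)}{|\langle x-y,\nu(x)\rangle|+\delta}.$$

Its integral in $y$ is at most $C\log(2/\delta)$. Schur's test gives $\|\mathcal A\|^2\le CL$. Now sum over the $O(L^2)$ pairs $(\delta,\varrho)$. □

PROOF. (of equation (18)) We compare $h(z)$ with averages of $h$ over larger and larger sets, until (15) becomes useful. Each enlargement uses the commutativity of convolution, as in [6].

*The tree.* Put

$$J=\lceil4p\log(2L)\rceil,\qquad\bar m=2(p-1)(J+1),\qquad W=c_0\varepsilon^pv\,\bar m^{-p^2}\le1.$$

The root is a list of two blocks: the first $p-1$ and the last $p-1$ coordinate vectors, all multiplied by $n^{-2}$.

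At a list $\mathbf b$, set $K=(W/\lambda(Z(\mathbf b)))^{1/(2p)}$. If $K<p$, the list is a leaf. Otherwise apply proposition 2.1 to $f$ and to $g$, obtaining blocks $\mathbf a$ and $\mathbf a'$. The children of $\mathbf b$ are the concatenations $\mathbf{ba}$, $\mathbf{ba}'$ and $\mathbf{baa}'$.

At the root, $K\le n$. By (7), each step multiplies the volume by at least $\sqrt K$, so it replaces $K$ by at most $K^{1-1/(4p)}$. Hence the depth is at most $J$, the lists have length at most $\bar m$, and (6) holds at every step.

Each step multiplies the circumradius by at most $3K$. All circumradii are therefore at most $3^Jn^{4p}\le n^{5p}$, and all inradii are at least $n^{-2}$. By lemma 2.1(i), each $Z$ lies in a plate of volume at most $C\bar m^{p-1}\lambda(Z)$. By part (ii), every list in the tree satisfies

$$\mathrm E|\psi(Y)|\le C\bar m^{2p}\mathcal M\psi(z).$$

Consequently, with

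$$\mu=\varepsilon+C\bar m^{2p}\left\{\mathcal MI_{E_t}(z)+\mathcal Mh_\tau(z)/\tau\right\},$$

we have at every list

$$\mathrm P[Y\in E_t]\le\mu,\qquad\mathrm Eh_\tau(Y)\le\tau\mu,\qquad\mathrm P[|h(Y)|>\tau]\le\mu.\tag{19}$$

*One enlargement.* Call two random variables $\xi,\xi'$ *$(a,b)$-close* if $\mathrm P[\xi>u+a]\le\mathrm P[\xi'>u]+b$ for all $u$, and also with their roles exchanged.

Integrate (8) over the new uniform variables. The values $f(Y)$ are then $(8t,3\mu)$-close for the pairs

$$(\mathbf b,\mathbf{ba}),\qquad(\mathbf{ba}',\mathbf{baa}').$$

The values $g(Y)$ are $(8t,3\mu)$-close for the pairs

$$(\mathbf b,\mathbf{ba}'),\qquad(\mathbf{ba},\mathbf{baa}').$$

By (19), the values $f(Y)$ are $(10\tau,5\mu)$-close for all four pairs.

At the root, $|Y-z|\le2pn^{-2}\le v$. So $Y$ lies in the windows of both $f$ and $g$ at $z$. Every list is reached from the root through at most $2J$ pairs, whence

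$$\mathrm P\big[|f(Y)-f(z)|>(20J+1)\tau\big]\le20J\mu.\tag{20}$$

Truncate $f$ and $g$ to the interval with center $f(z)$ and half-length $(20J+2)\tau$. Call the results $\bar f,\bar g$, and put $\bar h=\bar f-\bar g$. We have $|h-\bar h|\le|h|$. Also $\bar h(Y)=h(Y)$ unless $|h(Y)|>\tau$ or the event in (20) occurs. Therefore

$$|\mathrm Eh(Y)-\mathrm E\bar h(Y)|\le(20J+1)\tau\mu.$$

After truncation to an interval of length $T$, two $(a,b)$-close variables have means within $a+Tb$ of each other. Apply this to $\bar f$ on the first two pairs and to $\bar g$ on the last two. With $\Theta(\mathbf b)=\mathrm Eh(Y(\mathbf b))$, we obtain

$$|\Theta(\mathbf b)-\Theta(\mathbf{ba})-\Theta(\mathbf{ba}')+\Theta(\mathbf{baa}')|\le C(t+J\tau\mu).\tag{21}$$

*The root and the leaves.* At the root, $|\Theta-h(z)|\le2t$. At a leaf, $\lambda(Z)\ge cW$, so lemma 2.1(ii) and (15) give

$$|\Theta|\le C\sqrt{L\bar m^p/(nW)}\le L^C\varepsilon^{-p/2}t.$$

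Iterating (21) yields

$$|h(z)|\le C3^J\left(L^C\varepsilon^{-p/2}t+J\tau\mu\right).$$

Since $3^J\le L^C$, this is (18). □

PROOF. (of equation (16)) Suppose first that $2<q<\infty$. For $\Gamma\ge1$ and $0<s<B$, use (18) with

$$\tau=\Gamma s,\qquad\varepsilon=\frac1{4\Lambda_0\Gamma},\qquad t=\theta s,\qquad\theta=\frac{\varepsilon^{p/2}}{4\Lambda_0}.$$

If $|h(z)|>s$, then $z\in E_t$, or $\mathcal MI_{E_t}(z)>1/(4\Lambda_0\Gamma)$, or $\mathcal Mh_\tau(z)>s/(4\Lambda_0)$.

When $t>(\beta n)^{-1/2}$ we have $E_t\subset Q^+$. Then (17) gives, with $\Lambda'=CL^3\Lambda_0^2$,

$$\lambda\{|h|>s\}\le\Lambda'\left\{\Gamma^2\lambda(E_{\theta s}\cap Q^+)+s^{-2}\int_{|h|>\Gamma s}h^2\right\}.\tag{22}$$

For smaller $t$, (22) holds because $E_t\supset Q^+$. For $s\ge B$ its left side is zero. Multiply by $qs^{q-1}$ and integrate:

$$\|h\|_q^q\le\Lambda'\Gamma^2\theta^{-q}\|r\|_q^q+\frac{q\Lambda'}{q-2}\Gamma^{2-q}\|h\|_q^q.$$

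Choose $\Gamma^{q-2}=2q\Lambda'/(q-2)$ and absorb the last term. This gives

$$\|h\|_q\le(L\Gamma)^C\|r\|_q,\tag{23}$$

with $C$ independent of $q$, and proves (16) for $2<q<\infty$.

For $q=2$, use (23) with exponent $q'=2+\sqrt{(\log L)/L}$. Then $\log\Gamma\le C\sqrt{L\log L}$. Since $h$ vanishes off $Q$, we have $\|h\|_2\le\|h\|_{q'}$. Since $r\le1$ and $\|r\|_2\ge n^{-1/2}$, we also have

$$\|r\|_{q'}\le\|r\|_2^{2/q'}\le n^{q'-2}\|r\|_2.$$

This proves (16) for $q=2$.

For $q=\infty$, put $t=2\|r\|_\infty$ and $\tau=\|h\|_\infty$. The claim is trivial unless $t\le\min(1,\tau)$. In that case $E_t$ is null and both maximal functions in (18) vanish. Take $\varepsilon=1/(2\Lambda_0)$ and absorb $\tau/2$. This completes the proof of (16) and of theorem 3.1. □

## 4 Learnable Families and Sample Size Comparisons

### The price of a family

Put $\bar\rho_i=\rho_i/\rho_1$, and attach three numbers to the shape of a window:

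$$V=\prod_{i=1}^p\bar\rho_i,\qquad V^*=\bar\rho_p\prod_{i=1}^{p-1}\min(\bar\rho_i,\bar\rho_{p-i}),\qquad V_*=\bar\rho_{p-1}^{\,p-1}\bar\rho_p.\tag{24}$$

Thus $V_*\le V^*\le V$. Up to constants and the factor $\rho_1^p$, $V$ is the volume of the window and $V_*$ is the volume of an inscribed oblate ellipsoid.

**Theorem 4.1 (Bounds on the price)** *For every $p\ge2$ and every family $\mathcal S$,*

$$\limsup_{V\to0}\frac{\log V^*}{\log V}\ \le\ \kappa(\mathcal S)\ \le\ \limsup_{V\to0}\frac{\log V_*}{\log V}.\tag{25}$$

*The limits are taken over members of $\mathcal S$. Both are read as 1 if $V$ is bounded away from zero.*

The lower bound comes from densities whose level sets are ruled saddles that nearly touch at one point.

**Lemma 4.1** *Let $p\ge3$ and $S\in\mathcal S$. Suppose $0<t\le c$ and $Nt^{-p}V^*\le c$, where $N\ge1$ and $c$ is sufficiently small. Then there are continuous $f_0,f_1\in\mathcal F$ with*

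$$\|r_n(f_j,\mathcal S)\|_\infty\le Ct+C(nt^pV)^{-1/2}\quad\text{for all }n,\tag{26}$$

*such that every estimator based on $N$ observations has $\max_j\mathcal R_\infty(\hat f_N,f_j)\ge c$.*

PROOF. Put the origin at the center of $Q$, and let $k=\lfloor(p-1)/2\rfloor$. Split the coordinates into $k$ pairs, a last coordinate, and one spare coordinate if $p$ is even. Define *scaled coordinates* as follows. Divide the $i$th pair by $\bar\rho_{p-i}$ to get $y_i=(y_{i1},y_{i2})$. Divide the last coordinate by $\bar\rho_p$ to get $s$, and the spare one by $\bar\rho_{p/2}$ to get $\omega$. A unit of scaled volume has Lebesgue measure $V^*$.

Let $\theta_0=0$. Let $\theta_1=\frac12(1-|\omega|)_+$ for even $p$, and $\theta_1=\frac12$ for odd $p$. Define $\Psi_j$ by truncating to $[0,\frac12]$ the ratio

$$\frac{s+\theta_j-\sum_i(y_{i1}^2-y_{i2}^2)}{1+|y|^2}.\tag{27}$$

Differentiating where (27) lies in $[0,\frac12]$ shows that $\Psi_j$ is 3-Lipschitz in scaled coordinates.

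For fixed $\omega$ and $u\in[0,\frac12]$, the set where (27) equals $u$ is the paraboloid

$$s=u-\theta_j+\sum_i\left\{(1+u)y_{i1}^2-(1-u)y_{i2}^2\right\}.$$

Let $e=(\sqrt{1-u},\sqrt{1+u})/\sqrt2$. If each $y_i$ is replaced by $y_i+a_ie$, the right side changes linearly in $(a_1,\ldots,a_k)$. Hence each point of the paraboloid lies on a $k$-dimensional affine subspace contained in it. Where the truncation is active, translate such a subspace along the $s$-axis from the paraboloid with $u=0$ or $u=\frac12$. Thus every $z$ has a $k$-dimensional linear space $\mathcal V$ such that $\Psi_j$ is constant on $z+\mathcal V$.

In the original coordinates, $\mathcal V$ is orthogonal to the spare axis and to the direction $e^\perp$ in each pair. Rotate $S$ so that:

- its axes $1,\ldots,k$ lie in $\mathcal V$;
- axis $p-i$ lies along $e^\perp$ in the $i$th pair;
- axis $p/2$ lies along the spare axis, if $p$ is even.

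Axis $p$ takes the remaining direction. Any vector of length $\bar\rho_p$ has scaled length at most 1. So, after dilation by $t/\rho_1$, every point of this window is within scaled distance $Ct$ of $\mathcal V$. We have found $S_z\in\mathcal S$ with

$$\lambda(S_z)\ge\beta t^pV,\qquad\operatorname{diam}S_z\le Ct,\qquad\operatorname{osc}(\Psi_j;z+S_z)\le Ct.\tag{28}$$

Put $G_0=\Psi_0$ and $G_1=\max(\Psi_0,\Psi_1-t)$. Since $\Psi_1\ge\Psi_0$, we have $|G_1-\Psi_1|\le t$. So (28) also holds for $G_j$.

If $G_1\ne G_0$, then $\Psi_1-\Psi_0>t$. This forces

$$1+|y|^2<\frac1{2t},\qquad|s|\le2(1+|y|^2),$$

and also $|\omega|<1$ for even $p$. Hence $\int|G_1-G_0|\le Ct^{-p}V^*$. At the origin, $G_0=0$ and $G_1=\frac12-t$.

Fix a Lipschitz function $0\le\chi\le1$ supported in $Q$, with $\chi(0)=1$ and $\int\chi\ge\frac12$. Define

$$f_j=\chi(1+G_j)\Big/\int\chi(1+G_j).$$

These densities are bounded by 3, and (28) gives (26). Both $\int|f_1-f_0|$ and the difference of the normalizing constants are at most $Ct^{-p}V^*$.

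For small $c$ it follows that $f_1(0)-f_0(0)\ge1/20$, while the laws of the two samples are at total variation distance at most $1/2$. An estimator within less than $1/40$ of one density in sup norm cannot also be that close to the other. So, under one of them, its error is at least $1/40$ with probability at least $1/4$. □

PROOF. (of theorem 4.1) Let $\kappa$ exceed the right side of (25). Then $V_*\ge cV^\kappa$ throughout $\mathcal S$, where constants may now depend on $\mathcal S$ and $\kappa$.

Only windows with $\lambda(S)\ge1/n$ matter in (2), and they have $V\ge c/n$. Each contains an oblate window $S^\circ$ with

$$\lambda(S^\circ)\ge c\lambda(S)V_*/V\ge c\,n^{1-\kappa}\lambda(S).\tag{29}$$

Hence $r_N(f,\mathcal O)\le Cr_n(f,\mathcal S)$ for $N=\lceil n^\kappa\rceil$, and theorem 3.1 gives (3).

For the lower bound we may assume $p\ge3$, since $V^*=V$ when $p=2$. Suppose $1\le\kappa<\kappa'$ and $V^*\le V^{\kappa'}$ along a sequence with $V\to0$. Take

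$$t=V^\gamma,\qquad n=\lceil t^{-p-2}/V\rceil,\qquad N=\lceil n^\kappa\rceil.$$

For small fixed $\gamma>0$,

$$Nt^{-p}V^*\le CV^{\kappa'-\kappa(1+(p+2)\gamma)-p\gamma}\to0.$$

By lemma 4.1 the ratio in (3) is at least $c/t$, which grows as a fixed positive power of $n$. □

### Comparisons between families

**Corollary 4.1 (Characterization)** *In every dimension $p\ge2$, a family is learnable in the sense of (3) if and only if it satisfies (4). If (4) fails, its price is strictly greater than 1.*

PROOF. From (24),

$$\frac{\rho_1}{\rho_{p-1}}\le\frac V{V^*}\le\frac V{V_*}\le\left(\frac{\rho_1}{\rho_{p-1}}\right)^{p-2},\qquad\frac{\rho_1}{\rho_p}\le\frac1V\le\left(\frac{\rho_1}{\rho_p}\right)^{p}.$$

If (4) fails, the left side of (25) exceeds 1. If (4) holds, then (29) holds for every $\kappa>1$. Thus $r_n(f,\mathcal O)\le n^{o(1)}r_n(f,\mathcal S)$ uniformly in $f$ and $z$, and theorem 3.1 applies with $N=n$. □

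**Corollary 4.2 (Exact prices)** *The two sides of (25) coincide whenever $\rho_{\lceil p/2\rceil}/\rho_{p-1}$ is bounded on $\mathcal S$. In particular:*

*i. Every family in $\mathbb R^3$ has*

$$\kappa(\mathcal S)=1+\limsup_{\rho_1/\rho_3\to\infty}\frac{\log(\rho_1/\rho_2)}{\log(\rho_1/\rho_2)+\log(\rho_1/\rho_3)},$$

*where the limit is read as 0 if $\rho_1/\rho_3$ is bounded. The family of all norms has price $3/2$.*

*ii. In $\mathbb R^p$, Case III with $1\le j<p/2$ has price $p/(p-j)$.*

PROOF. Each minimum in (24) equals some $\bar\rho_i$ with $\lceil p/2\rceil\le i\le p-1$. So $V^*/V_*$ is bounded under the hypothesis. In (i), $V=\bar\rho_2\bar\rho_3$ and $V^*=V_*=\bar\rho_2^2\bar\rho_3$. In (ii), $V=\bar\rho_p^{\,p-j}$ and $V^*=V_*=\bar\rho_p^{\,p}$. □

In all these cases the single estimator (13) achieves every sample size exponent above the price. It does not need to know the family.

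Three questions remain open here. The bounds (25) differ for some families when $p\ge4$; for Case III with $p=4$ and $j=2$ they give $3/2\le\kappa\le2$. We have proved the necessity of (4) only for the sup norm, and other families may be learnable in $L^2$. Finally, (2) bounds the bias by the oscillation, so our results do not cover the second order oracle behind the Hessian metric of [14].
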